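# Slicing PTL$^p$: Optimal Distortion of Sliced Partial Transport L$^p$ Distances on Bounded Lipschitz Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial transport $\mathrm L^p$ ($\mathrm{PTL}^p$) distances compare multi-channel signals that correspond only in part, and their sliced versions have been proposed as a fast substitute. In this paper, we determine how faithful that substitute can be made. We consider continuous-time signals that are bounded by 1, are 1-Lipschitz, and are recorded on subintervals of $[0,T]$ of length at least 1. Distortion is measured between the costs, that is, the $p$-th powers of the distances. With uniform directions and the best constant penalty, the distortion has order $T/\log T$. The best direction-dependent penalty gives order $\sqrt T$. Over all direction distributions and penalties chosen before the signals, the optimal order is $\log T$ for $1\le p\le2$ and $(\log T/\log\log T)^{p/2}$ for $p>2$. An explicit distribution attains it. Finally, for $\mathrm C^1$ signals on $[0,1]$, uniform directions and a constant penalty, we show that the sliced cost vanishes as $\beta\to0$. After rescaling, it converges to a multiple of the total variation of the difference of the signals, extended by zero.

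## 1 Introduction

Nearest neighbor methods evaluate a distance many times, so an expensive distance is often replaced by a cheaper one. The replacement is reliable when the ratio of the two stays in a narrow range. For time series, this range should not widen quickly as the recordings get longer. We study this question for the distances introduced by Liu, Bai, Tran, Zhu, Thorpe and Kolouri [1].

**Transport Distances between Signals.** The transport $\mathrm L^p$ ($\mathrm{TL}^p$) distance [2, 3] places a measure on the graph of each signal and transports one measure to the other. Optimal partial transport [4, 5] allows mass to be left unmatched at a price $\lambda$. Liu et al. [1] combine the two ideas in the $\mathrm{PTL}^p$ distance. A parameter $\beta$ controls the price of moving mass in time. They prove that, for a common base measure, the limit $\beta\to0$ is a truncated $\mathrm L^p$ cost.

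**Sliced Partial Transport.** Bai et al. [6] average one-dimensional partial transport costs over projections. Applied to graphs, this gives the sliced distance $\mathrm{SPTL}^p$ of [1]. Its definition leaves two choices open: the distribution of the directions, and the penalty in each direction. In [1], the sliced distance is noted to be a metric and the penalty is tuned empirically, but no lower estimate in terms of $\mathrm{PTL}^p$ is given.

**Comparisons between Sliced and Unsliced Distances.** For probability measures on a ball, Bonnotte [7] bounded the Wasserstein distance by a power of its sliced version. The optimal exponents are studied in [8, 9, 10], and Bonet et al. [11] give Hölder-type comparisons for unbalanced transport. Dym et al. [12] show that, on $n$-point clouds, every finite choice of directions distorts the 2-Wasserstein distance by at least a multiple of $\sqrt n$. These results do not determine the distortion studied here. For Lipschitz signals on a common interval, balanced slicing has bounded distortion (Remark 3.4), so the loss that we find comes from combining slicing with partial matching. To our knowledge, neither its order nor the best way to slice was known.

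**Contributions.** For bounded Lipschitz time series in continuous time, of duration between 1 and $T$, we provide: 1) a lower bound on the distortion of every choice of direction distribution and penalty, whose form changes at $p=2$; 2) an explicit choice that matches this bound up to constants, for every $p\ge1$ and every fixed number of channels; 3) the optimal orders $T/\log T$ and $\sqrt T$ when the directions are uniform; and 4) for $\mathrm C^1$ signals, uniform directions and a constant penalty, the exact small-$\beta$ asymptotics of $\mathrm{SPTL}^p$. The last result shows that the limit theorem of [1] does not extend to the sliced distance.

**General Notations.** The exponent $p\in[1,\infty)$, the number of channels $k\ge1$ and the penalty $\lambda>0$ are fixed. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p,k,\lambda$. We write $\|\cdot\|$ for the Euclidean norm and $\mathcal L_I$ for Lebesgue measure on an interval $I$. Appendix A lists further notation.

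## 2 Background - Partial Transport $\mathrm L^p$ Distances and Their Slices

**Optimal Partial Transport.** For finite positive measures $\mu,\nu$, let $\Pi_\le(\mu,\nu)$ be the set of positive measures whose marginals are dominated by $\mu$ and $\nu$. The unmatched mass of such a plan is
$$m(\gamma)=\|\mu\|_{\mathrm{TV}}+\|\nu\|_{\mathrm{TV}}-2\|\gamma\|_{\mathrm{TV}}.$$
On the real line, $\mathrm{OPT}_\lambda(\mu,\nu)$ is the infimum of $\int|x-y|^p\,\mathrm d\gamma+\lambda m(\gamma)$ over these plans.

**Partial Transport $\mathrm L^p$ Distances.** A time series is a pair $(f,\mu)$, with $\mu$ a finite measure on $\mathbb R$ and $f\in\mathrm L^p(\mu;\mathbb R^k)$. Following [1],
$$\mathrm{PTL}^p_{\beta,\lambda}((f,\mu),(g,\nu))=\inf_{\gamma\in\Pi_\le(\mu,\nu)}\int\Big(\frac{|x-y|^p}{\beta}+\|f(x)-g(y)\|^p\Big)\mathrm d\gamma+\lambda m(\gamma).$$
The $p$-th roots of $\mathrm{OPT}_\lambda$ and $\mathrm{PTL}^p_{\beta,\lambda}$ are metrics; see [1, Appendix C] and [6, 13].

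**Slicing Schemes.** A *scheme* $(\sigma,\Lambda)$ consists of a Borel probability measure $\sigma$ on $\mathbb S^k$ and a positive Borel function $\Lambda$ with $\bar\Lambda:=\int\Lambda\,\mathrm d\sigma<\infty$. Let $\hat\mu$ be the image of $\mu$ under $x\mapsto(\beta^{-1/p}x,f(x))$, and define $\hat\nu$ likewise. The sliced cost of [1] is
$$\mathrm{SPTL}^p_{\beta,\Lambda}=\int_{\mathbb S^k}K(\theta)\,\mathrm d\sigma(\theta),\qquad K(\theta):=\mathrm{OPT}_{\Lambda(\theta)}(\theta_\#\hat\mu,\theta_\#\hat\nu).$$
Its $p$-th root satisfies the triangle inequality, by Minkowski's inequality. Plans can be pushed forward to a slice and lifted back by disintegration, so
$$K(\theta)=\inf_{\gamma\in\Pi_\le(\mu,\nu)}\int\big|\theta\cdot\big(\beta^{-1/p}(x-y),\,f(x)-g(y)\big)\big|^p\,\mathrm d\gamma+\Lambda(\theta)m(\gamma).\tag{1}$$

The *slope* of $\theta=(\theta_0,\dots,\theta_k)$ is $t=(\theta_1,\dots,\theta_k)/\theta_0$. Under the uniform measure $\sigma_{\rm u}$, it has the Cauchy density
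$$\frac{2}{|\mathbb S^k|}\langle t\rangle^{-k-1},\qquad\langle t\rangle:=(1+\|t\|^2)^{1/2}.\tag{2}$$

## 3 Optimal Slicing for Multi-Channel Time Series

We first show what uniform slices measure when $\beta$ is small. We then determine how much can be gained by changing the scheme.

**The Small-$\beta$ Limit.** When $\mu=\nu$, Theorem 3.3 of [1] states that $\mathrm{PTL}^p_{\beta,\lambda}\to\int\min(\|f-g\|^p,2\lambda)\,\mathrm d\mu$ as $\beta\to0$. The sliced cost behaves differently.

**Theorem 3.1.** *Let $f,g\in\mathrm C^1([0,1];\mathbb R^k)$, $h=f-g$ and $\mu=\mathcal L_{[0,1]}$. For the scheme $(\sigma_{\rm u},\lambda)$,*
$$\lim_{\beta\to0}\frac{\mathrm{SPTL}^p_{\beta,\lambda}((f,\mu),(g,\mu))}{\beta^{1/p}\log(1/\beta)}=\frac{2\lambda}{\pi p}\Big(\|h(0)\|+\|h(1)\|+\int_0^1\|h'(x)\|\,\mathrm dx\Big).$$

In particular, the sliced cost tends to zero. A single slice cannot tell a change of value from a shift in time, and partial matching absorbs a slowly varying shift by discarding little mass. The formula resembles the Bourgain–Brezis–Mironescu limits [14], in which a derivative also emerges from a rescaled nonlocal quantity. Its proof is in Appendix E.

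**Distortion on Long Signals.** For $T\ge16$, define
$$\mathcal F_T=\big\{(f,\mathcal L_I):\ I\subseteq[0,T]\text{ a closed interval},\ |I|\ge1,\ \sup_I\|f\|\le1,\ \mathrm{Lip}(f)\le1\big\}.$$
The intervals vary, as they do in the Prefix, Suffix and Subsequence data used in [1]. Write $\mathsf P=\mathrm{PTL}^p_{1,\lambda}$ and $\mathsf S=\mathrm{SPTL}^p_{1,\Lambda}$. The *distortion* of a scheme is
$$D_T(\sigma,\Lambda)=\sup\frac{\mathsf S}{\mathsf P}\cdot\sup\frac{\mathsf P}{\mathsf S}\in[1,\infty],$$
where both suprema range over pairs of distinct signals in $\mathcal F_T$. The distortion of the corresponding distances is $D_T^{1/p}$. A scheme may depend on $T$, but not on the pair being compared.

After rescaling time, this is also the problem for signals in $[0,1]$ with $\beta=T^{-p}$, Lipschitz constant at most $T$ and duration at least $1/T$.

**Theorem 3.2.** *For uniform directions and $T\ge16$,*
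$$\inf_{\Lambda\ \mathrm{constant}}D_T(\sigma_{\rm u},\Lambda)\asymp\frac{T}{\log T},\qquad\inf_\Lambda D_T(\sigma_{\rm u},\Lambda)\asymp\sqrt T.$$
*The first order is attained by $\Lambda=\lambda$, and the second by $\Lambda_T=\lambda\big(1+\sqrt T\,\mathbf 1_{\{\|t\|\ge\sqrt T\}}\big)$.*

Tuning the penalty therefore leaves a polynomial loss. To do better, we change the directions. Let $\sigma_T$ be the following distribution:

- With probability $1/2$, the direction is uniform on $\mathbb S^k$.
- With probability $1/2$, it is proportional to $(1,\rho\zeta)$, where $\zeta$ is uniform on $\mathbb S^{k-1}$ and, independently, $\log\rho$ is uniform on $[0,2\log T]$.

Our main result says that this choice is optimal up to constants.

**Theorem 3.3.** *For $T\ge16$, put*
$$\Gamma_p(T)=\begin{cases}\log T,&1\le p\le2,\\[2pt](\log T/\log\log T)^{p/2},&p>2.\end{cases}$$
*Every scheme satisfies $D_T(\sigma,\Lambda)\gtrsim\Gamma_p(T)$. Moreover, $D_T(\sigma_T,\lambda)\lesssim\Gamma_p(T)$.*

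The lower bounds are proved in Appendix C and the upper bounds in Appendix D. The main step in the upper bounds is that slices with slopes of size about $r$ control the difference of the signals at time scale $r$. The distribution $\sigma_T$ gives each dyadic scale between 1 and $T$ a weight $\gtrsim1/\log T$.

**Remark 3.4.** Balanced slicing has no such loss on pairs in $\mathcal F_T$ that share an interval. For $\|t\|\le1/2$, the maps $x+t\cdot f(x)$ and $x+t\cdot g(x)$ are increasing. The balanced cost of that slice is therefore $\langle t\rangle^{-p}\|t\cdot(f-g)\|_p^p$. No slice costs more than $\|f-g\|_p^p$. Hence the uniformly sliced balanced cost is comparable to $\|f-g\|_p^p$. So is the unsliced balanced cost, by the proof of Lemma B.1.

**Remark 3.5.** The lower bound in Theorem 3.3 also covers using a different $\beta$ inside the sliced cost. Each projection is then a multiple $\rho(\theta)\theta'$ of a unit direction, with $\rho$ bounded above and below. Dilating both measures by $\rho$ turns $\mathrm{OPT}_\Lambda$ into $\rho^p\,\mathrm{OPT}_{\Lambda/\rho^p}$. The result is a constant multiple of $\mathsf S$ for another scheme.

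## 4 Examples

### 4.1 Signals that slices separate poorly

The lower bounds use three families of pairs in $\mathcal F_T$. Only the first channel is nonzero, so we write the signals as scalar functions.

**Levels.** On $[0,\ell]$ with $\ell=T$, take $f=0$ and $g=1$.

**Ramps.** On $[0,\ell]$ with $2\le\ell\le T$, take $f(x)=2x/\ell-1$ and $g=-f$.

**Lacunary waves.** Let $p>2$ and let $n\ge8$ be an integer. Put $Q=\lceil n^{p/2}\rceil$ and suppose $\ell:=Q^{n+2}\le T$. On $[0,\ell]$, take
$$f=\sin Z,\qquad g=-f,\qquad Z(x)=\frac1{\sqrt n}\sum_{j=1}^n\sin\frac{2\pi x}{Q^j}.$$

**Proposition 4.1.** *Each pair belongs to $\mathcal F_T$ and has $\mathsf P\gtrsim\ell$. For every $\theta\in\mathbb S^k$,*
$$K(\theta)\le\min\big\{T,\ 2\Lambda(\theta)\min(|t_1|,T)\big\}\quad\text{for levels},\tag{3}$$
$$K(\theta)\le4\ell\,\Lambda(\theta)\,\frac{\min(\ell|\theta_0|,2|\theta_1|)}{\max(\ell|\theta_0|,2|\theta_1|)}\quad\text{for ramps},\tag{4}$$
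$$K(\theta)\le\ell\,n^{-p/2}\big(15^p|\theta_1|^p+12\Lambda(\theta)\big)\quad\text{for lacunary waves}.\tag{5}$$
*In (3) we set $|t_1|=\infty$ if $\theta_0=0$, and in (4) we set $0/0=0$.*

Ramps of length $\ell$ are well separated only by slopes comparable to $\ell$. A scheme must therefore divide its penalty among about $\log T$ scales. Lacunary waves spread their difference over many scales, so every direction separates them poorly.

### 4.2 Comparison of slicing schemes

Table 1 pairs each optimal order with the example that forces it.

**Table 1.** Optimal distortion on $\mathcal F_T$, up to constants depending on $p,k,\lambda$.

| Directions | Penalty | Distortion | Hard pair | Attained by |
|---|---|---|---|---|
| Uniform | Constant | $T/\log T$ | Levels | $(\sigma_{\rm u},\lambda)$ |
| Uniform | Arbitrary | $\sqrt T$ | Levels | $(\sigma_{\rm u},\Lambda_T)$ |
| Arbitrary, $p\le2$ | Arbitrary | $\log T$ | Ramps | $(\sigma_T,\lambda)$ |
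| Arbitrary, $p>2$ | Arbitrary | $(\log T/\log\log T)^{p/2}$ | Lacunary waves | $(\sigma_T,\lambda)$ |

## 5 Conclusion

We have determined, up to constants, how well slicing can preserve $\mathrm{PTL}^p$ on the class $\mathcal F_T$ of bounded Lipschitz time series. Uniform directions lose a power of the duration, whatever the penalty. Adding log-uniform slopes reduces the loss to a polylogarithmic factor, and no scheme has a smaller order. These results concern continuous time and exact averages over directions. They do not address coarsely sampled signals, images, or the error of using finitely many random slices.

## References

[1] X. Liu, Y. Bai, H. Tran, Z. Zhu, M. Thorpe, and S. Kolouri. PTL$^p$: Partial transport L$^p$ distances. arXiv:2307.13571, 2023.

[2] N. García Trillos and D. Slepčev. Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.*, 220:193–241, 2016.

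[3] M. Thorpe, S. Park, S. Kolouri, G. K. Rohde, and D. Slepčev. A transportation L$^p$ distance for signal analysis. *J. Math. Imaging Vision*, 59:187–210, 2017.

[4] L. A. Caffarelli and R. J. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.*, 171:673–730, 2010.

[5] A. Figalli. The optimal partial transport problem. *Arch. Ration. Mech. Anal.*, 195:533–560, 2010.

[6] Y. Bai, B. Schmitzer, M. Thorpe, and S. Kolouri. Sliced optimal partial transport. arXiv:2212.08049, 2022.

[7] N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, Université Paris-Sud, 2013.

[8] G. Carlier, A. Figalli, Q. Mérigot, and Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

[9] J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

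[10] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

[11] C. Bonet, K. Nadjahi, T. Séjourné, K. Fatras, and N. Courty. Slicing unbalanced optimal transport. arXiv:2306.07176, 2023.

[12] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

[13] F. Heinemann, M. Klatt, and A. Munk. Kantorovich–Rubinstein distance and barycenter for finitely supported measures: Foundations and algorithms. *Appl. Math. Optim.*, 87:4, 2023.

[14] J. Bourgain, H. Brezis, and P. Mironescu. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, 439–455. IOS Press, 2001.

[15] G. Loeper. Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.*, 86:68–79, 2006.

[16] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

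[17] C. D. Aliprantis and K. C. Border. *Infinite Dimensional Analysis*, 3rd edition. Springer, 2006.

[18] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[19] F. Natterer. *The Mathematics of Computerized Tomography*. Wiley and Teubner, 1986.

# Appendix

## A Notation

- $\mathsf P(f,g)$, $\mathsf S(f,g)$: the two costs, with the intervals understood.
- $\|\cdot\|_p$: the $\mathrm L^p$ norm for Lebesgue measure.
- $\mathrm{Var}(v)$: the total variation of a function on $\mathbb R$.
- $W_p$: the Wasserstein distance between measures of equal mass.
- $\hat v(\xi)=\int e^{-i\xi\cdot x}v(x)\,\mathrm dx$: the Fourier transform of a function.
- $\varphi$: a fixed even real Schwartz function with $\hat\varphi=1$ on $[-\frac12,\frac12]$ and $\hat\varphi=0$ outside $[-1,1]$.
- $L_r$: convolution with $r^{-1}\varphi(\cdot/r)$. These operators are uniformly bounded on every $\mathrm L^q$ and with respect to $\mathrm{Var}$. Since $\int\varphi=1$ and $\|v-v(\cdot-y)\|_1\le|y|\mathrm{Var}(v)$,
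$$\|v-L_rv\|_1\lesssim r\,\mathrm{Var}(v).\tag{6}$$

## B Preliminary Results

**Lemma B.1.** *For all signals, $\mathsf S\le\max(2^{p-1},\bar\Lambda/\lambda)\,\mathsf P$. If $f,g$ are 1-Lipschitz and bounded by 1 on the same interval, with Lebesgue measure, then $\mathsf P\asymp\|f-g\|_p^p$.*

*Proof.* For the first claim, use the same plan in every slice in (1). For the second, the identity plan gives $\mathsf P\le\|f-g\|_p^p$. Conversely, if $x$ is matched to $y$, then
$$\|f(x)-g(x)\|^p\le2^{p-1}\big(\|f(x)-g(y)\|^p+|x-y|^p\big).$$
On the unmatched mass, use $\|f-g\|^p\le2^p$. ∎

**Lemma B.2.** *Let $\alpha,\alpha'$ have mass $\ell$ and be supported in a common interval of length $d$. Suppose their first moments differ by $M\ge0$. Then*
$$\mathrm{OPT}_\Lambda(\alpha,\alpha')\ge\min\{\Lambda M/d,\ \ell^{1-p}(M/2)^p\}.$$

*Proof.* A plan leaves mass $m(\gamma)/2$ unmatched on each side, so $M\le\int|x-y|\,\mathrm d\gamma+d\,m(\gamma)/2$. One of the two terms is at least $M/2$. If it is the first, apply Hölder's inequality. ∎

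The next lemma is a one-dimensional $\mathrm L^p$ form of an inequality of Loeper [15].

**Lemma B.3.** *Let $\alpha,\alpha'$ be compactly supported measures of equal mass with densities at most $M$. Their distribution functions satisfy $\|F-G\|_p\le M^{1-1/p}W_p(\alpha,\alpha')$.*

*Proof.* Let $X,Y$ be the quantile functions, and let $J_q$ be the interval between $X(q)$ and $Y(q)$. For almost every $s$, the set $\{q:s\in J_q\}$ has measure $|F(s)-G(s)|$. Hence
$$\|F-G\|_p^p=\int\!\!\int_{J_q}|F(s)-G(s)|^{p-1}\,\mathrm ds\,\mathrm dq.\tag{7}$$
Since $F(X(q))=G(Y(q))=q$, for $s\in J_q$ we have
$$|F(s)-G(s)|\le M|s-X(q)|+M|s-Y(q)|=M|J_q|.$$
Finally, $\int|J_q|^p\,\mathrm dq=W_p^p$. ∎

We also need a standard Littlewood–Paley estimate.

**Lemma B.4.** *Let $R_0,\dots,R_{N-1}>0$ satisfy $R_i\ge2R_{i-1}$. Put $\Delta_i=L_{R_{i-1}}-L_{R_i}$ for $1\le i<N$, and $\Delta_N=L_{R_{N-1}}$. Then, for $U_1,\dots,U_N\in\mathrm L^p$,*
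$$\Big\|\sum_{i=1}^N\Delta_iU_i\Big\|_p^p\lesssim N^{(p/2-1)_+}\sum_{i=1}^N\|U_i\|_p^p.$$

*Proof.* For $p=1$, use the triangle inequality. Let $p>1$, with conjugate exponent $p'$. The symbols of the $\Delta_i$ have supports of bounded overlap, as do the functions $R_i\xi\,\hat\varphi'(R_i\xi)$. Thus the symbol $\chi$ of any signed sum $\sum\pm\Delta_i$ satisfies $|\chi(\xi)|+|\xi\chi'(\xi)|\lesssim1$.

Mikhlin's theorem [16, Chapter IV] states that such symbols define uniformly bounded operators on $\mathrm L^{p'}$. Averaging over the signs with Khintchine's inequality gives $\|(\sum|\Delta_i\psi|^2)^{1/2}\|_{p'}\lesssim\|\psi\|_{p'}$. The $\Delta_i$ are self-adjoint, so duality gives
$$\Big\|\sum\Delta_iU_i\Big\|_p\lesssim\Big\|\Big(\sum|U_i|^2\Big)^{1/2}\Big\|_p.$$
Now compare the $\ell^2$ and $\ell^p$ norms on $\mathbb R^N$. ∎

## C Lower Bounds on the Distortion

*Proof of Proposition 4.1.* Levels and ramps clearly lie in $\mathcal F_T$, and Lemma B.1 gives $\mathsf P\gtrsim\ell$ for both.

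**Levels.** The identity plan costs at most $T$. Alternatively, match $x$ to $x-t_1$ whenever both lie in $[0,T]$. This has zero transport cost in the slice and leaves mass $\min(|t_1|,T)$ on each side. This proves (3).

**Ramps.** Put $a=\ell|\theta_0|$ and $b=2|\theta_1|$. If $a=b=0$, the projections coincide. Otherwise, they are uniform measures of mass $\ell$ on concentric intervals of lengths $a+b$ and $|a-b|$, the latter possibly a point. Their common part has mass $\ell|a-b|/(a+b)$. Matching only this part costs $4\ell\Lambda(\theta)\min(a,b)/(a+b)$, which proves (4).

**Lacunary waves.** Since $Q\ge8$, we have $\mathrm{Lip}(f)\le2\pi/(Q-1)<1$. A signed sum of two or four of the frequencies $Q^{-j}$ vanishes only when its terms cancel in pairs. Thus the mean of $Z^2$ over $[0,\ell]$ is $1/2$, and the mean of $Z^4$ is
$$n^{-2}\Big(\frac{3n}8+\frac{3n(n-1)}4\Big)\le\frac34.$$
The inequality $\sin^2z\ge z^2-z^4/3$ shows that $f^2$ has mean at least $1/4$. Hölder's inequality and Lemma B.1 give $\mathsf P\gtrsim\ell$.

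If $\theta_1=0$, then $K(\theta)=0$. Assume from now on that $\theta_1\ne0$.

Suppose first that $|t_1|\ge Q^{n+1}$. On each period $[jQ^n,(j+1)Q^n]$, match $x$ to its reflection $x'$ in the midpoint. Since $f$ is odd and $Q^n$-periodic, $g(x')=f(x)$. The projected displacement is at most $|\theta_0|Q^n\le|\theta_1|/Q$, and (5) follows.

Otherwise, choose the integer $i\le n-1$, possibly negative, for which
$$Q^{i+1}\le|t_1|<Q^{i+2}.$$
Tile $[0,\ell]$ by windows of length $Q^{i+3}$, and fix one window. Define $\tilde f$ on $\mathbb R$ by the formula for $f$, with every summand of index $j>i$ frozen at the left endpoint of the window. Then $\tilde f$ is $Q^i$-periodic. The summands with $i<j\le i+3$ change by at most 2 each. Therefore, on the window,
$$|f-\tilde f|\le n^{-1/2}\Big(6+2\pi\sum_{j\ge i+4}Q^{i+3-j}\Big)\le7n^{-1/2}.$$

Consider the map
$$x'=x+Q^i\big\lfloor2t_1\tilde f(x)/Q^i\big\rfloor.$$
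Each level set of the integer part is $Q^i$-periodic and is translated onto itself. So this map is a measure-preserving bijection of $\mathbb R$, and $\tilde f(x')=\tilde f(x)$.

Match $x$ to $x'$ when both lie in the window. Since $|x'-x|\le3|t_1|$, the unmatched fraction on each side is at most $6|t_1|/Q^{i+3}\le6/Q$. For matched points,
$$\begin{aligned}\big|\theta_0(x-x')+\theta_1(f(x)-g(x'))\big|&\le|\theta_0|\,\big|x-x'+2t_1\tilde f(x)\big|+14|\theta_1|n^{-1/2}\\&\le|\theta_1|/Q+14|\theta_1|n^{-1/2}\le15|\theta_1|n^{-1/2}.\end{aligned}$$
Summing over the windows and using $Q\ge n^{p/2}$ proves (5). ∎

A scheme could try to compensate for these examples by raising its penalties. The next lemma shows that this increases the other factor in the distortion.

**Lemma C.1.** *Let $C_+=\sup\mathsf S/\mathsf P$ over distinct pairs in $\mathcal F_T$. Then*
$$\bar\Lambda+\int|\theta_1|^p\,\mathrm d\sigma\lesssim C_+.$$

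*Proof.* For the zero signals on $[0,1]$ and $[0,2]$, we have $\mathsf P=\lambda$ and $K(\theta)\ge\Lambda(\theta)$. Hence $\bar\Lambda\le\lambda C_+$.

If $p>1$, take $f=0$ and $g=\delta$ on $[0,1]$, in the first channel, with $0<\delta<1$. Then $\mathsf P\le\delta^p$, while Lemma B.2 gives
$$K(\theta)\ge\min\{\Lambda(\theta)\delta|\theta_1|/2,\ (\delta|\theta_1|/2)^p\}.$$
Divide by $\delta^p$, let $\delta\to0$, and apply Fatou's lemma.

If $p=1$, take $f=0$ and $g(x)=(\delta-x)_+$ on $[0,1]$, so that $\mathsf P\le\delta^2/2$. The function $\psi(s)=\max(-2\delta,\min(s,2\delta))$ is 1-Lipschitz, and it is bounded by $\Lambda(\theta)$ for small $\delta$. For such $\delta$,
$$K(\theta)\ge\Big|\int\psi\,\mathrm d(\theta_\#\hat\mu-\theta_\#\hat\nu)\Big|=|\theta_1|\delta^2/2.$$
Fatou's lemma again applies. ∎

*Proof of the lower bounds in Theorems 3.2 and 3.3.* To prove $D_T\gtrsim\Gamma$, it suffices to find a pair with $\mathsf S/\mathsf P\lesssim C_+/\Gamma$.

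Under $\sigma_{\rm u}$, the variable $t_1$ is standard Cauchy. For levels and constant $\Lambda$, (3) gives $\mathsf S\lesssim\Lambda\log T\lesssim C_+\log T$. For arbitrary $\Lambda$, it gives
$$\mathsf S\le2\sqrt T\,\bar\Lambda+T\,\sigma_{\rm u}(|t_1|>\sqrt T)\lesssim\sqrt T(\bar\Lambda+1)\lesssim C_+\sqrt T.$$
The last step uses Lemma C.1 and $\int|\theta_1|^p\,\mathrm d\sigma_{\rm u}\gtrsim1$. Since $\mathsf P\gtrsim T$, both lower bounds of Theorem 3.2 follow.

Now take any scheme, and let $\mathsf S_j$ be the sliced cost of the ramps of length $2^j$. For each $\theta$, the ratios in (4) are dominated by two geometric series, so their sum over $j$ is at most 4. Hence
$$\sum_{j=1}^{\lfloor\log_2T\rfloor}2^{-j}\mathsf S_j\le16\bar\Lambda\lesssim C_+.$$
One of these pairs has $\mathsf S/\mathsf P\lesssim C_+/\log T$.

Finally, let $p>2$. Since $D_T\ge1$, we may assume that $T$ is large. There is then an integer $n\gtrsim\log T/\log\log T$ with $n\ge8$ and $\lceil n^{p/2}\rceil^{n+2}\le T$. For the lacunary waves, (5) and Lemma C.1 give $\mathsf S/\mathsf P\lesssim C_+n^{-p/2}$. ∎

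## D Upper Bounds on the Distortion

Throughout this section, the scheme is $(\sigma_{\rm u},\lambda)$, $(\sigma_{\rm u},\Lambda_T)$ or $(\sigma_T,\lambda)$. Each satisfies
$$\sigma\ge\sigma_{\rm u}/2,\qquad\Lambda\ge\lambda,\qquad\bar\Lambda\lesssim1.$$
For $\Lambda_T$, the last bound follows from (2). Lemma B.1 gives $\mathsf S\lesssim\mathsf P$, so it remains to bound $\mathsf P$ by $\mathsf S$. Opposite directions have the same cost, and we index slices by their slopes.

We first reduce to signals on a common interval.

**Lemma D.1.** *Let $\Gamma\ge1$. Suppose that $\mathsf P\lesssim\Gamma\mathsf S$ for 1-Lipschitz signals bounded by 1 on a common interval of length between $1/2$ and $T$. Then $\mathsf P\lesssim\Gamma\mathsf S$ on $\mathcal F_T$.*

*Proof.* We may replace $(f,g)$ by any pair $(\tilde f,\tilde g)$ with $\mathsf P(f,\tilde f)+\mathsf P(g,\tilde g)\lesssim\mathsf S(f,g)$. Indeed, the triangle inequalities and $\mathsf S\lesssim\mathsf P$ give
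$$\mathsf S(\tilde f,\tilde g)\lesssim\mathsf S(f,g),\qquad\mathsf P(f,g)\lesssim\mathsf P(\tilde f,\tilde g)+\mathsf S(f,g).$$

Every slice pays at least $\lambda$ times the difference of the durations. We may therefore trim the longer signal. The intervals are now $I$ and $I+s$, with $|I|=\ell\ge1$ and, by symmetry, $s\ge0$.

Consider slopes with $\|t\|\le1$ and $t\cdot(\int g-\int f)\ge0$. They have $\sigma$-measure $\gtrsim1$. For these slopes, the projected first moments differ by at least $\ell s/\langle t\rangle$. Both projections lie in an interval of length $(\ell+s+2)/\langle t\rangle$. Lemma B.2 gives
$$\mathsf S\gtrsim\min(s,\ell,\ell s^p).$$

If the minimum is $\ell s^p$, translate $g$ onto $I$, at a cost of at most $\ell s^p$. Otherwise $\mathsf S\gtrsim\min(s,\ell)$. If $s\le\ell/2$, restrict both signals to the intersection of their intervals, at a cost of $\lambda s$ each. If $s>\ell/2$, then $\mathsf P\le2\lambda\ell\lesssim\mathsf S$ directly. ∎

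From now on, $f$ and $g$ share an interval $I$ with $1/2\le|I|\le T$. Let $\alpha_t,\alpha'_t$ be the images of $\mathcal L_I$ under $x+t\cdot f(x)$ and $x+t\cdot g(x)$. Define
$$E_t(s)=\alpha_t((-\infty,s])-\alpha'_t((-\infty,s]).$$

For each slope, choose an optimal plan in (1). The set of plans is compact and metrizable, and the objective is continuous in the plan and Borel in $t$. Under these conditions, a minimizer can be chosen measurably [17, Theorem 18.19]. Let $a(t)$ be its transport cost and $b(t)$ its unmatched mass, so that $K=a+\Lambda b$.

Split $\alpha_t$ and $\alpha'_t$ into their matched and unmatched parts. This gives $E_t=u_t+v_t$, where $u_t$ comes from the matched parts. We have
$$W_p(\text{matched parts})\le\langle t\rangle\,a(t)^{1/p},\qquad\|v_t\|_\infty\le\mathrm{Var}(v_t)\le b(t).\tag{8}$$
This splitting is of the same kind as the one used in total variation denoising [18].

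**Lemma D.2.** *If $\|z\|\le1/2$, then $|E_z|\le1$, and $E_z$ vanishes outside $I':=I+[-\frac12,\frac12]$. Moreover,*
$$\|u_z\|_p^p\lesssim a(z),\qquad\|z\cdot(f-g)\|_p^p\lesssim\|E_z\|_p^p.$$

*Proof.* The maps $X(x)=x+z\cdot f(x)$ and $Y(x)=x+z\cdot g(x)$ are within $1/2$ of the identity. This gives the first two claims. Their derivatives lie in $[\frac12,\frac32]$ almost everywhere, so $\alpha_z$ and $\alpha'_z$ have densities at most 2. Lemma B.3 and (8) then bound $u_z$.

Fix $x\in I$ and put $\delta=|X(x)-Y(x)|\le1$. Let $s$ lie in the open middle third of the interval between $X(x)$ and $Y(x)$. Then $s$ also separates $X(x')$ from $Y(x')$ whenever $x'\in I$ and $|x'-x|\le2\delta/9$. Since $X,Y$ are increasing and $|I|\ge1/2$, it follows that $|E_z(s)|\ge2\delta/9$.

Up to a shift of the variable, $X$ and $Y$ are the quantile functions of $\alpha_z$ and $\alpha'_z$. Identity (7) therefore gives
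$$\|E_z\|_p^p\ge\tfrac13\big(\tfrac29\big)^{p-1}\int_I|X-Y|^p\,\mathrm dx.\qquad∎$$

The next proposition recovers the low frequencies of $E_z$ from steep slices. It uses the Fourier slice identity and the band-limitation behind angular sampling in tomography [19, Chapter III]. Because the two signals have the same base measure, we gain a factor $1/r$.

For $r\ge4$, define
$$\omega_r(t)=r^2\|t\|^{-k-2}\,\mathbf 1_{\{\|t\|\ge r/8\}},\qquad a_r=\int a(t)\omega_r(t)\,\mathrm dt,\qquad b_r=\int b(t)\omega_r(t)\,\mathrm dt.$$
The integral of $\omega_r$ over $\mathbb R^k$ is finite and independent of $r$.

**Proposition D.3.** *For $\|z\|\le1/2$ and $r\ge4$, there is a decomposition $L_rE_z=U_r+V_r$ with*
$$\|U_r\|_p^p\lesssim a_r,\qquad\|V_r\|_\infty+\mathrm{Var}(V_r)\lesssim b_r/r.$$

*Proof.* Take a real Schwartz function $\kappa_0$ on $\mathbb R^k$ whose Fourier transform equals 1 on the unit ball and is supported in the ball of radius 2. Take a smooth 1-periodic function $w$ of mean 1 that vanishes on $[-\frac14,\frac14]$. Put $\kappa(t)=\kappa_0(t)w(t_1)$.

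The nonconstant Fourier modes of $w$ translate $\hat\kappa_0$ by at least $2\pi$. Thus $\hat\kappa=1$ on the unit ball, while $\kappa(t)=0$ for $\|t\|\le1/4$. Define
$$H(t)=r^{-k}\Big[\kappa\Big(\frac{t-z}r\Big)-\kappa\Big(\frac tr\Big)\Big].$$
This function vanishes for $\|t\|\le r/8$. The mean value theorem and the rapid decay of $\nabla\kappa$ give
$$|H(t)|\,(1+\|t\|/r)^2\lesssim\omega_r(t)/r.\tag{9}$$

For $|\xi|\le1/r$ and $\|y\|\le1$,
$$\int H(t)e^{-i\xi t\cdot y}\,\mathrm dt=(e^{-i\xi z\cdot y}-1)\,\hat\kappa(r\xi y)=e^{-i\xi z\cdot y}-1.$$
On the other hand,
$$i\xi\hat E_t(\xi)=\int_Ie^{-i\xi x}\big(e^{-i\xi t\cdot f(x)}-e^{-i\xi t\cdot g(x)}\big)\,\mathrm dx.$$
Integrate this identity against $H$. The two terms $-1$ cancel, so $\int H(t)\hat E_t(\xi)\,\mathrm dt=\hat E_z(\xi)$ for $0<|\xi|\le1/r$. Since $\|E_t\|_1\le2\|t\||I|$, Fubini's theorem applies and gives
$$L_rE_z=\int H(t)L_ru_t\,\mathrm dt+\int H(t)L_rv_t\,\mathrm dt=:U_r+V_r.$$
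The bound on $V_r$ follows from (8) and (9).

To bound $U_r$, let $\chi_\rho$ be the uniform probability density on $[-\rho,\rho]$. Since $\|f\|,\|g\|\le1$, both $\alpha_t$ and $\alpha'_t$ give mass at most $2\rho+2\|t\|$ to any interval of length $2\rho$. After convolution with $\chi_\rho$, their matched parts therefore have densities at most $1+\|t\|/\rho$. Convolution with a probability density does not increase $W_p$. Lemma B.3 and (8) give
$$\|\chi_\rho*u_t\|_p\le(1+\|t\|/\rho)\,\langle t\rangle\,a(t)^{1/p}.$$
The kernel of $L_r$ equals $-\int_0^\infty2s\varphi'(s)\chi_{sr}\,\mathrm ds$. Consequently,
$$\|L_ru_t\|_p\lesssim(1+\|t\|/r)\,\langle t\rangle\,a(t)^{1/p}\le r(1+\|t\|/r)^2a(t)^{1/p}.$$
By (9), $\|U_r\|_p\lesssim\int a^{1/p}\omega_r$. Hölder's inequality completes the proof. ∎

We now combine the scales.

**Proposition D.4.** *Let $R_0,\dots,R_{N-1}$ be as in Lemma B.4, and put $R_N=T$. Suppose that $4\le r_i\le R_{i-1}/2$ for $1\le i\le N$. Then*
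$$\mathsf P\lesssim R_0\,\mathsf S+N^{(p/2-1)_+}\sum_{i=1}^Na_{r_i}+\sum_{i=1}^N\frac{R_i}{r_i}\,b_{r_i}.\tag{10}$$

*Proof.* Fix $\|z\|\le1/2$ and put $\Delta_0=\mathrm{id}-L_{R_0}$, so that $\sum_{i=0}^N\Delta_i=\mathrm{id}$. The condition $r_i\le R_{i-1}/2$ gives $\Delta_iL_{r_i}=\Delta_i$ for $i\ge1$. Hence $E_z=U+V$, where
$$U=\Delta_0u_z+\sum_{i=1}^N\Delta_iU_{r_i},\qquad V=\Delta_0v_z+\sum_{i=1}^N\Delta_iV_{r_i}.$$
Lemmas B.4 and D.2 and Proposition D.3 give
$$\|U\|_p^p\lesssim a(z)+N^{(p/2-1)_+}\sum_ia_{r_i}.$$
For the terms of $V$ with $i<N$, use (6). For $i=N$, use the supremum bound and $|I'|\le T+1$. This gives
$$\int_{I'}|V|\lesssim R_0\,b(z)+\sum_i\frac{R_i}{r_i}\,b_{r_i}.$$

At each point, either $|U|$ or $|V|$ is at least $|E_z|/2$. Since $|E_z|\le1$, we obtain $|E_z|^p\le2^p|U|^p+2|V|$. Integrate over $I'$, apply Lemma D.2, and then integrate over $\|z\|\le1/2$.

The left side becomes a constant multiple of $\|f-g\|_p^p\ge\mathsf P$. On the right, $\int_{\|z\|\le1/2}(a(z)+b(z))\,\mathrm dz\lesssim\mathsf S$, because $\sigma\ge\sigma_{\rm u}/2$ and $\Lambda\ge\lambda$. ∎

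*Proof of the upper bounds in Theorems 3.2 and 3.3.* By Lemma D.1, it suffices to choose the parameters in (10).

**The scheme $(\sigma_{\rm u},\lambda)$.** Summing a geometric series over dyadic $r\ge4$ gives $\sum_r\omega_r(t)/r\lesssim\langle t\rangle^{-k-1}$. By (2),
$$\sum_r\frac{a_r+b_r}r\lesssim\mathsf S.$$
Some dyadic $r\in[4,\sqrt T]$ therefore has $(a_r+b_r)/r\lesssim\mathsf S/\log T$. With $N=1$, $r_1=r$ and $R_0=2r$, inequality (10) gives
$$\mathsf P\lesssim\Big(\sqrt T+\frac T{\log T}\Big)\mathsf S\lesssim\frac T{\log T}\,\mathsf S.$$

**The scheme $(\sigma_{\rm u},\Lambda_T)$.** Take $r=8\sqrt T$. On the support of $\omega_r$, we have $\Lambda_T\ge\lambda\sqrt T$ and $\omega_r(t)\lesssim r\langle t\rangle^{-k-1}$. Thus $a_r+\sqrt T\,b_r\lesssim\sqrt T\,\mathsf S$. With $N=1$, $r_1=r$ and $R_0=2r$, we get $\mathsf P\lesssim\sqrt T\,\mathsf S$.

**The scheme $(\sigma_T,\lambda)$.** Put $J=\lfloor\log_2T\rfloor\ge4$. Then
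$$\sum_{j=2}^J\omega_{2^j}(t)\lesssim\|t\|^{-k-2}\min(\|t\|,T)^2\,\mathbf 1_{\{\|t\|\ge1/2\}}.$$
The right side is at most a constant times $J$ times the slope density of $\sigma_T$. For $1\le\|t\|\le T^2$, this follows from the log-uniform component, whose density is comparable to $\|t\|^{-k}/J$. Elsewhere it follows from (2). Therefore
$$\sum_{j=2}^J(a_{2^j}+b_{2^j})\lesssim J\,\mathsf S.$$

Let $m$ be an integer with $1\le m\le J-1$, and put $N=\lfloor(J-1)/m\rfloor$. For $1\le i\le N$, choose $r_i=2^j$ to minimize $a_{2^j}+b_{2^j}$ over the block $2+(i-1)m\le j\le1+im$. Put $R_{i-1}=2^{2+im}$. Since $T\le2^{2+(N+1)m}$, for all $1\le i\le N$ we have
$$4\le r_i\le R_{i-1}/2,\qquad R_i/r_i\le4^m.$$
The blocks are disjoint and have $m$ elements each, so $\sum_i(a_{r_i}+b_{r_i})\lesssim(J/m)\mathsf S$. Inequality (10) becomes
$$\mathsf P\lesssim\Big[\Big(\frac Jm\Big)^{(p/2-1)_+}+4^m\Big]\frac Jm\,\mathsf S.$$

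For $p\le2$, take $m=1$ to obtain $\mathsf P\lesssim J\,\mathsf S$. For $p>2$, take $m=\lceil c\log J\rceil$, where $c=c(p)\in(0,1]$ satisfies $c\log4<p/2-1$. Then $4^m\lesssim(J/m)^{p/2-1}$, and hence $\mathsf P\lesssim(J/\log J)^{p/2}\,\mathsf S$. ∎

## E The $\mathrm{SPTL}^p$ Problem for Small $\beta$

*Proof of Theorem 3.1.* In this proof, constants may depend on $f$ and $g$. Extend both signals to $\mathrm C^1$ functions on $\mathbb R$. For a scalar or vector function $\phi\in\mathrm C^1([0,1])$, write
$$\mathcal V(\phi)=\|\phi(0)\|+\|\phi(1)\|+\int_0^1\|\phi'\|.$$
This is the total variation of the extension of $\phi$ by zero.

Put $\varepsilon=\beta^{1/p}$ and $\tau=\varepsilon t$. Let $\alpha_\tau,\alpha'_\tau$ be the images of $\mathcal L_{[0,1]}$ under $x+\tau\cdot f(x)$ and $x+\tau\cdot g(x)$. The slice cost $K_\varepsilon(t)$ is their partial transport cost for the ground cost $|s-s'|^p/(\varepsilon\langle t\rangle)^p$.

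As $\tau\to0$, the density of $\alpha_\tau$ is $1-\tau\cdot f'(s)+o(\|\tau\|)$, uniformly on its support $[\tau\cdot f(0),1+\tau\cdot f(1)]$. The same holds for $g$. Matching only the common part of the two measures gives
$$K_\varepsilon(t)\le\lambda\|\alpha_\tau-\alpha'_\tau\|_{\mathrm{TV}}=\lambda\mathcal V(\tau\cdot h)+o(\|\tau\|).\tag{11}$$
Since also $K_\varepsilon\le2\lambda$, we have
$$K_\varepsilon(t)\le C\min(1,\varepsilon\|t\|)\quad\text{for all }t.\tag{12}$$

For the reverse bound, fix $\psi\in\mathrm C_c^\infty(\mathbb R)$ with $|\psi|\le\lambda$. Applying Hölder's inequality to an optimal plan gives
$$\int\psi\,\mathrm d(\alpha_\tau-\alpha'_\tau)\le K_\varepsilon(t)+\|\psi'\|_\infty\,\varepsilon\langle t\rangle K_\varepsilon(t)^{1/p}.$$
If $\|t\|\ge1$ and $\tau\to0$, the last term is $o(\|\tau\|)$ by (12). By Taylor's formula, the left side is $\int_0^1\psi'(x)\,\tau\cdot h(x)\,\mathrm dx+O(\|\tau\|^2)$.

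For fixed $\zeta\in\mathbb S^{k-1}$, the supremum of $\int_0^1\psi'\,\zeta\cdot h$ over these $\psi$ is $\lambda\mathcal V(\zeta\cdot h)$. Together with (11), this proves
$$\frac{K_\varepsilon(\rho\zeta)}{\varepsilon\rho}\longrightarrow\lambda\mathcal V(\zeta\cdot h)\quad\text{as }\varepsilon\rho\to0,\text{ uniformly in }\rho\ge1.\tag{13}$$

By (2),
$$\mathrm{SPTL}^p_{\beta,\lambda}=\frac2{|\mathbb S^k|}\int_{\mathbb S^{k-1}}\int_0^\infty K_\varepsilon(\rho\zeta)\,\frac{\rho^{k-1}}{(1+\rho^2)^{(k+1)/2}}\,\mathrm d\rho\,\mathrm d\zeta.$$
Fix a small $\eta>0$. By (12), the ranges $\rho<1/\eta$ and $\rho>\eta/\varepsilon$ contribute $O_\eta(\varepsilon)$ to the inner integral. Between them, the weight is $(1+O(\eta^2))\rho^{-2}$.

Let $\varepsilon\to0$ and then $\eta\to0$. By (13), the inner integral divided by $\varepsilon\log(1/\varepsilon)$ tends to $\lambda\mathcal V(\zeta\cdot h)$. This ratio is bounded uniformly in $\zeta$ by (12), so dominated convergence applies.

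Finally, let $B^{k-1}$ be the unit ball of $\mathbb R^{k-1}$. Then
$$\int_{\mathbb S^{k-1}}|\zeta\cdot y|\,\mathrm d\zeta=2|B^{k-1}|\,\|y\|,\qquad|\mathbb S^k|=2\pi|B^{k-1}|.$$
It follows that $\mathrm{SPTL}^p_{\beta,\lambda}/(\varepsilon\log(1/\varepsilon))\to(2\lambda/\pi)\mathcal V(h)$. Substituting $\log(1/\varepsilon)=p^{-1}\log(1/\beta)$ proves the theorem. ∎
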